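# Controller order and pseudospectra: the optimal robust stability of a Gaussian plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the optimal value of the problem of minimizing the $\epsilon$-pseudospectral abscissa by output feedback. The plant has $n$ states, $m$ inputs and $p$ outputs, with $p\le m\le n$, and its matrices have independent real Gaussian entries of variance $1/n$. The controller has a prescribed order $q\ge0$ and unrestricted real gains. Put $d=m(p+q)$ and $\ell=n/p+n^2/d$. When $d/n$ and $\ell$ exceed an absolute constant, we show that the largest achievable distance to instability is $e^{-\Theta(\ell)}$ and the smallest achievable transient peak is $e^{\Theta(\ell)}$. A decay rate $a\ge0$ can be guaranteed against perturbations of size $(2+a)^{-\Theta(\ell)}$ and no larger. The failure probability is at most $o(1)+O(e^{-cd/n})$. For the upper bound on robustness, we prove that the closed-loop polynomial of any fixed, suitably normalized controller is anticoncentrated at speed $n^2$. The lower bound is constructive. When the controller has too few states, it stores its memory in the state of the plant.

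**Key words.** pseudospectral abscissa, distance to instability, fixed-order controller, output feedback, transient growth, random matrix

**AMS subject classifications.** 15A18, 60B20, 93B52, 93D09

## 1. Introduction

The $\epsilon$-pseudospectral abscissa $\alpha_\epsilon(M)$ is the largest real part that an eigenvalue of $M$ can acquire under a complex perturbation of norm at most $\epsilon$. Burke, Lewis and Overton [5] proposed minimizing it over a set of feasible matrices. They stressed that the outcome depends on $\epsilon$, and they supplied the variational analysis needed for local minimization. A principal application is the design of controllers of low order [4]. A plant $\dot x=Ax+Bu$, $y=Cx$, is connected to a controller $K$ with $q$ states, and the feasible matrices are

$$
M_K=\begin{bmatrix}A+BD_KC&BC_K\\ B_KC&A_K\end{bmatrix}. \tag{1.1}
$$

Local analysis does not tell us how good the optimum is. How much robustness can a controller of order $q$ provide, and how much must be given up for faster decay?

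We answer these questions for Gaussian plants, up to absolute constants in the exponent. Let $A$, $B$, $C$ have sizes $n\times n$, $n\times m$, $p\times n$ and independent real $N(0,1/n)$ entries. We assume $1\le p\le m\le n$; transposition interchanges $m$ and $p$. Define

$$
d=m(p+q),\qquad \ell=\frac np+\frac{n^2}{d}.
$$

Our main result, Theorem 9.1, applies when $d/n$ and $\ell$ exceed an absolute constant. With probability at least $1-o(1)-Le^{-cd/n}$, simultaneously for all $a\ge0$,

$$
(2+a)^{-L\ell}\ \le\ \sup\Big\{\epsilon:\ \inf_K\alpha_\epsilon(M_K)<-a\Big\}\ \le\ (2+a)^{-c\ell}, \tag{1.2}
$$

where $c$ and $L$ are positive absolute constants. No bound is placed on the gains.

The term $n/p$ in the exponent is the cost of having few sensors, and no controller avoids it. The term $n^2/d$ is the cost of having few parameters. Although $K$ has $(m+q)(p+q)$ entries, only about $d$ of them count. In the stated range, raising the order improves the exponent until $p+q$ is comparable to $np/m$, and gains at most a constant factor thereafter. About $n$ parameters suffice to place the poles of a generic plant, whereas here a margin independent of $n$ requires a number proportional to $n^2$.

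Section 2 fixes notation and section 3 discusses earlier work. Sections 4–6 prove the upper bound in (1.2). Section 4 treats the term $n/p$, section 5 studies random characteristic polynomials, and section 6 treats the term $n^2/d$. Section 7 gives two deterministic controller designs, and section 8 verifies their hypotheses for Gaussian plants. Section 9 draws the consequences.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $D(s,r)$ for an open disk. Scalar multiples of the identity are often written as scalars. The pseudospectrum is

$$
\Lambda_\epsilon(M)=\{z\in\mathbf C:\sigma_{\min}(M-z)\le\epsilon\}.
$$

The distance to instability $\beta$ satisfies

$$
\beta(M+a)=\min_{\operatorname{Re}z\ge-a}\sigma_{\min}(M-z),\qquad
\alpha_\epsilon(M)<-a\iff\beta(M+a)>\epsilon. \tag{2.1}
$$

We put $\beta_q(a)=\sup_K\beta(M_K+a)$, the supremum being over real controllers of order $q$.

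The letters $c$ and $L$ denote positive absolute constants, small and large respectively, which may change from line to line. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $m,p,q$.

A *Gaussian matrix* has independent real $N(0,1/n)$ entries, whatever its size. Let $Y$ be one of size $j\times k$, with $j\ge k$. By [7],

$$
\mathbf P\{\text{all singular values of }\sqrt n\,Y\text{ lie within }\sqrt k+t\text{ of }\sqrt j\}\ge1-2e^{-t^2/2}, \tag{2.2}
$$

and by [6],

$$
\mathbf P\{\sigma_{\min}(Y)\le t\sqrt{j/n}\}\le(Lt)^{j/2}\qquad\text{if } j\ge2k. \tag{2.3}
$$

In particular, $\|A\|,\|B\|,\|C\|\le3$ with probability at least $1-Le^{-cn}$.

## 3. Related ideas

The case $\epsilon=0$ belongs to the theory of pole placement. Brasch and Pearson [3] constructed compensators whose order is governed by the controllability or observability index. Wang [21] proved that real static feedback generically assigns the poles when $mp>n$. An elementary proof is in [16], the dynamic case is treated in [17], and the statement can fail when $mp=n$ [8]. These results give no estimate of the stability margin. Our first design is a quantitative multi-output version of the Brasch–Pearson construction. Our second takes from Wang's method the idea of perturbing a degenerate compensator. In the worst case, static output feedback stabilization is NP-hard [1, 14].

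Exponential ill-conditioning with few inputs or outputs is a familiar phenomenon. It appears in pole placement [11], in sensitivity integrals [10], and in lower bounds for learning to stabilize [19, 22]. Section 4 is an argument of this type. It cannot detect the order of the controller. We know of no published bound, in either direction, that exhibits the term $n^2/d$.

Krishnapur and Virág [13] observed that the characteristic polynomial of a Gaussian matrix is conditionally Gaussian. Sodin and Tsirelson [18] estimated the probability that a Gaussian analytic function has no zeros in a disk. Section 5 builds on both ideas. The additional difficulty is that high gain can make the closed-loop pencil nearly singular everywhere. We also use the description of a controller as a rational curve of subspaces [9, 15], normalized coprime factorization [23], and the staircase reduction [20].

## 4. Controllers of unrestricted order

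**Proposition 4.1 (few sensors).** *If $n/p\ge L$, then with probability $1-o(1)$ we have $\beta_q(a)\le(2+a)^{-cn/p}$ for all $q\ge0$ and all $a\ge-1/8$.*

*Proof.* By the circular law [2], we may assume that $A$ has at least $n/20$ eigenvalues in $D(3/4,1/4)$. We may also assume $\|A\|\le3$. Suppose $\beta(M_K+a)\ge\epsilon$, where $0<\epsilon\le1$, and let $R(z)$ be the leading $n\times n$ block of $(z-M_K)^{-1}$. By (1.1), $R(z)(z-A)$ is the identity on $\ker C$. The same is true of $R_1(z)(z-A)$, where

$$
R_1(z)=R(z)+(4-A)^{-1}\big(I-(z-A)R(z)\big).
$$

Hence $f(z)=\det R_1(z)\det(z-A)$ is analytic and bounded by $(L(2+a)^2/\epsilon)^p$ on $|z-4|\le4+a$. It vanishes at the eigenvalues of $A$ in this disk, and $f(4)=1$. Jensen's formula gives

$$
\frac n{20}\log\frac{4+a}{7/2}\le p\log\frac{L(2+a)^2}{\epsilon}.
$$

The left side is at least $cn\log(2+a)$, and the claim follows. ∎

## 5. Random characteristic polynomials

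The first lemma bounds the density of the coefficients of a random determinant. Its essential feature is that $|\det E|^{-1}$ appears to a power of order $p$ rather than $n$.

**Lemma 5.1 (density of the coefficients).** *Fix $0<\delta\le1/10$. Let $n$ be large, $1\le p\le\delta^2n$, and $n'=\lfloor(1-\delta)n\rfloor$. Let $E$ be a fixed invertible real $n\times n$ contraction with at most $p$ singular values less than one. Let $X(w)$ be a fixed real rational matrix, bounded at infinity. For Gaussian $G$, expand*

$$
\det(wE-G-X(w))=w^n\det E+\sum_{j\ge1}f_jw^{n-j}.
$$

*Then for every $\theta>0$ and every Borel set $\mathcal S\subset\mathbf R^{n'}$,*

$$
\mathbf P\{(f_1,\dots,f_{n'})\in\mathcal S\}\le2e^{-\delta\theta n^2}+|\det E|^{-3p}\,e^{(1/8+L\delta+2\theta)n^2}\operatorname{vol}\mathcal S. \tag{5.1}
$$

*Proof.* Put $\Phi=|\det E|^{-1}$. Write $G=G_0+e_1g^T$, where $g^T$ is the first row of $G$, and expand

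$$
v(w)=(wE-G_0-X(w))^{-1}e_1=\sum_{j\ge1}v_jw^{-j}.
$$

The determinant equals $\det(wE-G_0-X(w))\,(1-g^Tv(w))$. Given $G_0$, the vector $(f_1,\dots,f_{n'})$ is therefore a triangular affine image of $(g^Tv_1,\dots,g^Tv_{n'})$, with diagonal entries of modulus $1/\Phi$. Its conditional density is at most

$$
n^{n/2}\prod_{j\le n'}\frac{\Phi}{d_j},\qquad d_j=\operatorname{dist}(v_j,\mathcal V_{j-1}),\quad \mathcal V_j=\operatorname{span}(v_1,\dots,v_j). \tag{5.2}
$$

We have $Ev_1=e_1$, and $Ev_{j+1}-G_0v_j$ is a fixed linear function of $v_1,\dots,v_j$. Let $\mathcal F_j$ be generated by $G_0v_1,\dots,G_0v_{j-1}$. Given $\mathcal F_j$, the vector $Ev_{j+1}/d_j$, taken modulo $E\mathcal V_j$, is Gaussian with some mean and covariance $I/n$. The missing first row is immaterial because $e_1\in E\mathcal V_j$. Put

$$
a_j=\operatorname{dist}(Ev_{j+1},E\mathcal V_j)/d_j,\qquad b_j=d_{j+1}/d_j .
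$$

The matrix $E^{-1}$ induces a map $\mathbf R^n/E\mathcal V_j\to\mathbf R^n/\mathcal V_j$. Its singular values are at least one, so $b_j\ge a_j$. At most $p$ of them exceed one, and their product is

$$
\Psi_j=\Phi\,\frac{\operatorname{vol}(Ev_1,\dots,Ev_j)}{\operatorname{vol}(v_1,\dots,v_j)}=\frac{\Phi\,a_1\cdots a_{j-1}}{d_j}\le\Phi .
$$

Project the image of our Gaussian vector onto the $p$ leading singular directions. The result has norm at most $b_j$ and conditional density at most $(n/2\pi)^{p/2}/\Psi_j$. Integrating $\max(1,|u|)^{-2p}$ over $\mathbf R^p$ gives

$$
\mathbf E\big[\Psi_j\max(1,b_j)^{-2p}\mid\mathcal F_j\big]\le2(en/p)^{p/2}\le e^{L\delta n}.
$$

By the maximal inequality for nonnegative supermartingales, outside an event of probability $e^{-\theta n^2}$,

$$
\prod_{i<j}\Psi_i\le e^{(L\delta+\theta)n^2}\prod_{i<j}\max(1,b_i)^{2p}\qquad\text{for all }j\le n'. \tag{5.3}
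$$

Let $\bar a_j=\min(1,a_j)$ and $\rho_j=d_j/(\bar a_1\cdots\bar a_{j-1})$. Then

$$
\rho_1\ge1,\qquad \rho_{j+1}\ge\rho_j\max(1,b_j),\qquad \Phi/\rho_j\le\Psi_j .
$$

Let $j_0$ be the last index $j\le n'$ with $\rho_j<\Phi$. The product of $\max(1,b_i)$ over $i<j_0$ is less than $\Phi$, so (5.3) gives

$$
\prod_{j\le n'}\frac\Phi{\rho_j}\le\prod_{j\le j_0}\Psi_j\le\Phi^{2p+1}e^{(L\delta+\theta)n^2}. \tag{5.4}
$$

If there is no such index, the left side is at most one.

It remains to estimate the $\bar a_j$. Given $\mathcal F_j$, the variable $\sqrt n\,a_j$ stochastically dominates a chi variable with $k=n-j\ge\delta n$ degrees of freedom. With $s=\delta k$,

$$
\mathbf E[\bar a_j^{-s}\mid\mathcal F_j]\le1+\Big(\frac n2\Big)^{s/2}\frac{\Gamma((k-s)/2)}{\Gamma(k/2)}\le2\Big(\frac n{(1-2\delta)k}\Big)^{s/2}.
$$

Since $\int_0^1\frac u2\log\frac1u\,du=\frac18$, Markov's inequality shows that

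$$
\prod_{j<n'}\bar a_j^{-(n-j)}\le e^{(1/8+L\delta+\theta)n^2}
$$

outside an event of probability $e^{-\delta\theta n^2}$. Both exceptional events depend only on $G_0$. Combining this bound with (5.2) and (5.4) proves (5.1). ∎

In the next two lemmas, $h(w)=(|w|^2-1)/2$.

**Lemma 5.2 (envelope).** *Fix $0<\delta<1$. With probability $1-o(1)$,*

$$
\det\big((w-A)(w-A)^*+\delta^2\big)^{1/2}\le e^{n(h(w)+3\delta)}\qquad\text{for all }|w|\le1 .
$$

*Proof.* Distinct multilinear monomials in the entries of $A$ are orthogonal. A minor of $w-A$ of size $s$ therefore has second moment at most

$$
\sum_i\binom si|w|^{2i}\frac{(s-i)!}{n^{s-i}}\le\frac{s!}{n^s}e^{n|w|^2}.
$$

By the Cauchy–Binet formula, the expected determinant is at most

$$
e^{n|w|^2}\sum_j\delta^{2j}\binom nj^2\frac{(n-j)!}{n^{n-j}}\le e^{n|w|^2}\frac{n!}{n^n}\sum_j\frac{(n\delta)^{2j}}{j!^2}\le e\sqrt n\,e^{2n(h(w)+\delta)}.
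$$

Apply Markov's inequality on a $\delta^2/2$-net of the disk. This suffices because $\frac12\log\det(YY^*+\delta^2)$ is $n/\delta$-Lipschitz in $Y$ for the operator norm. ∎

**Lemma 5.3 (zero-free polynomials).** *There is an absolute constant $c_0>0$ with the following property. Fix $0<\eta\le1/10$, let $n$ be large, and let $(1-\eta)n\le n'\le n\le\bar n\le(1+\eta)n$. Consider the real polynomials $f$ of degree $\bar n$, with a prescribed leading coefficient, such that*

$$
|f(w)|\le e^{n(h(w)+\eta)}\ \text{ for }|w|\le1,\qquad f\ne0\ \text{ in }D(1/2,1/8). \tag{5.5}
$$

*The $n'$ coefficients following the leading one range over a set of volume at most $e^{-(1/8+c_0-L\eta)n^2}$.*

*Proof.* We first show that $f$ falls below its envelope on some disk. Put $b=1/8$ and $\phi=h+\eta-n^{-1}\log|f|\ge0$. The function $\psi(u)=\phi(1/2+u)-|u|^2/2$ is harmonic for $|u|<b$, with $\psi\ge-b^2/2$ and $\psi(0)\ge0$. Choose $u_0$ with $|u_0|=b/2$ and $\psi(u_0)\ge0$. Harnack's inequality for $\psi+b^2/2$ on $D(u_0,b/2)$ gives $\psi\ge-b^2/51$ on $D(u_0,b/100)$. Thus $\phi\ge b^2/10$ on a disk of radius $b/100$.

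Choose points $w_1,\dots,w_{\bar n}$ in the unit disk that are symmetric under conjugation, are asymptotically uniformly distributed, and satisfy

$$
\sum_ih(w_i)=-\big(\tfrac14+o(1)\big)\bar n,\qquad\sum_{i<j}\log|w_i-w_j|=-\big(\tfrac18+o(1)\big)\bar n^2 .
$$

Independent uniform points and their conjugates, together with $0$ if $\bar n$ is odd, have these properties almost surely. Every disk of radius $b/100$ inside the unit disk then contains at least $cn$ of the points.

Enlarge our set of polynomials by adding arbitrary real polynomials of degree less than $\bar n-n'$ with coefficients in $[0,e^{-n}]$. Each member of the enlarged set is bounded by $2e^{n(h(w_i)+\eta)}$ at every $w_i$, and by $e^{-nb^2/10}$ times this quantity at $cn$ of them. There are at most $2^{\bar n}$ choices for these indices. Up to a factor $L^n$, the evaluation map has Jacobian $\prod_{i<j}|w_i-w_j|$. The enlarged set therefore has volume at most

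$$
\exp\big(-n\bar n/4+\bar n^2/8+L\eta n^2-cn^2\big).
$$

Its volume is also at least $e^{-n(\bar n-n')}$ times the volume to be estimated. ∎

## 6. Controllers of low order

In this section we condition on $C$ and replace its rows by an orthonormal basis of their span. The set of matrices $M_K$ is unchanged.

A *curve* is a family of subspaces $\mathcal K(w)=\operatorname{range}V(w)\subset\mathbf C^p\times\mathbf C^m$, where $V$ is a real polynomial matrix with $p$ columns and rank $p$ at every $w\in\mathbf C$. The vector $\pi(w)$ of maximal minors of $V(w)$ is determined by the curve up to a constant factor. Its degree is the *degree* of the curve, and $\pi_\infty$ denotes its leading coefficient. Curves extend continuously to $w=\infty$. The graph of the transfer function of a controller of order $q$ extends to a curve of degree at most $q$ [9, 15].

Define

$$
\mathcal P(w)(x,y,u)=\big((w-A)x-Bu,\ y-Cx\big),\qquad f_{\mathcal K}(w)=\det\big(\mathcal P(w)(I\oplus V(w))\big).
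$$

We say that $\mathcal K$ has *margin $\gamma$ at $w$* if

$$
|\mathcal P(w)(x,y,u)|\ge\gamma\,|(x,y,u)|\qquad\text{for all }x\in\mathbf C^n,\ (y,u)\in\mathcal K(w).
$$

**Lemma 6.1 (counting controllers).** *Let $\Delta$ be a disk with real center, and let $\Delta'$ be the concentric disk of half the radius. Let $0<\gamma<1$. Every set $\mathcal C$ of curves of degree at most $q$ has a subset $\mathcal N$ of cardinality at most $(L(1+q/m)/\gamma)^{Ld}$ with the following property. Whenever $\|B\|\le12$ and some member of $\mathcal C$ has margin $\gamma$ throughout $\overline\Delta$, there is $\mathcal K'\in\mathcal N$ such that $f_{\mathcal K'}$ has no zero in $\Delta'$.*

*Proof.* Let $\zeta$ be a real affine coordinate in which $\Delta$ is the unit disk. Every curve of degree at most $q$ has a basis

$$
\Theta(\zeta)=O_{11}+\zeta O_{12}(I-\zeta O_{22})^{-1}O_{21},
$$

where $O=(O_{ij})$ is a real isometry of size $(p+m+q)\times(p+q)$. This basis is analytic and injective for $|\zeta|\le1$, and isometric for $|\zeta|=1$. It is the discrete-time normalized coprime factorization [23], obtained by completing the square in the Riccati equation for a minimal realization. Decoupled states are added if the degree is less than $q$.

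On $|\zeta|\le1/2$, the function $\Theta$ depends on $O$ with an absolute Lipschitz constant. Put $s=m+p$. If $q\le s$, then $O$ has at most $4d$ entries, so the possible matrices $O$ are covered by $(L/\gamma)^{4d}$ sets of diameter $c\gamma$.

If $q>s$, complete $O$ to an orthogonal matrix. An orthogonal change of state makes it block upper Hessenberg, with blocks of size at most $s$. Eliminating block columns in turn writes it as a product of $\lceil q/s\rceil$ orthogonal matrices, each acting on two consecutive blocks. These factors have at most $Lsq\le Ld$ nontrivial entries in total. We approximate each factor within $c\gamma/\lceil q/s\rceil$.

In either case, choose one member of $\mathcal C$ from each occupied cell to form $\mathcal N$. Suppose $\mathcal K\in\mathcal C$ has margin $\gamma$ on $\overline\Delta$. Then $\mathcal P(I\oplus\Theta)$ is invertible there. Its inverse has norm at most $1/\gamma$ on the boundary, and hence throughout $\Delta$ by the maximum principle. Changing $\Theta$ by at most $c\gamma$ preserves invertibility on $\Delta'$. ∎

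**Lemma 6.2 (a fixed controller).** *Let $\delta,n,p,n'$ be as in Lemma 5.1. Let $\mathcal K$ be a fixed curve with $|y|\ge\gamma|(y,u)|$ on $\mathcal K(\infty)$, where $0<\gamma<1$. For Gaussian $A$ and $B$, the polynomial $f_{\mathcal K}$ has degree $n+\deg\mathcal K$ and a nonrandom leading coefficient. Its next $n'$ coefficients satisfy (5.1), with $|\det E|^{-3p}$ replaced by $\gamma^{-3d}|\pi_\infty|^{-n'}$.*

*Proof.* Let $\Omega_\infty$ be a real orthonormal basis of $\mathcal K(\infty)$, and put $\Omega=V(\Omega_\infty^TV)^{-1}$. Then $\Omega(\infty)=\Omega_\infty$ and $\Omega_\infty^T\Omega(w)=I$. The polynomial $\chi=\det(\Omega_\infty^TV)$ has degree $\deg\mathcal K$ and leading coefficient $\pm|\pi_\infty|$.

Split $\Omega$ into its parts $\Omega_y$ and $\Omega_u$, and define

$$
\mathcal E(w)=I-C^TC+C^T\Omega_y(w)C,\qquad \mathcal U(w)=\Omega_u(w)C .
$$

Eliminating the equation $y=Cx$ gives

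$$
f_{\mathcal K}(w)=\pm\chi(w)\det\big((w-A)\mathcal E(w)-B\,\mathcal U(w)\big).
$$

Let $E=\mathcal E(\infty)$ and $U=\mathcal U(\infty)$. The stacked matrix $[E;U]$ is an isometry, and its range is orthogonal to that of $[\mathcal E(w)-E;\ \mathcal U(w)-U]$. Hence $G=AE+BU$ is Gaussian and is independent of

$$
X(w)=(A-w)(\mathcal E(w)-E)+B(\mathcal U(w)-U),
$$

which is bounded at infinity. The last determinant equals $\det(wE-G-X(w))$.

The matrix $E$ satisfies the hypotheses of Lemma 5.1, with $|\det E|\ge\gamma^p$. Apply that lemma conditionally on $X$, and note that $p^2\le d$. Multiplication by $\chi$ acts on the $n'$ coefficients by a triangular affine map with Jacobian $|\pi_\infty|^{n'}$. ∎

Lemma 6.2 is useful only if $\pi_\infty$ is not too small. We arrange this by a small Möbius transformation, whose effect on the distribution of the plant can be controlled.

**Theorem 6.3 (upper bound).** *If $\ell\ge L$, then with probability $1-o(1)$ we have $\beta_q(a)\le(2+a)^{-c\ell}$ for all $a\ge-1/8$.*

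*Proof.* Let $c_1$ be a small absolute constant, specified below. If $d>c_1np$, then $\ell\le(1+1/c_1)n/p$, and Proposition 4.1 applies. We therefore assume $d\le c_1np$. This implies

$$
m\le c_1n,\qquad p+q\le c_1n,\qquad d\le c_1^2n^2,\qquad q/m\le n^2/d,\qquad \ell\le2n^2/d .
$$

We bound the probability that some $K$ satisfies $\beta(M_K+a)\ge\epsilon$ in two cases:

$$
\begin{array}{lllll}
\text{(I)}& a=-1/8,&\Delta=D(1/2,1/4),&t_0=\delta^3,&\epsilon=e^{-\delta^3n^2/d};\\
\text{(II)}& a\ge a_0,&\Delta=D(0,a/2),&t_0=1/(8a),&\epsilon=a^{-c_2n^2/d}.
\end{array}
$$

Here $\delta$ and $c_2$ are small absolute constants and $a_0$ is a large one. Throughout, we work on the event that $\|A\|,\|B\|\le3$, that $\sigma_{\min}(B)\ge1/2$, and that the conclusion of Lemma 5.2 holds. This event has probability $1-o(1)$.

*Step 1: the margin.* Suppose such a controller exists, and let $\mathcal K$ be its curve. Let $\operatorname{Re}z\ge-a$ and $|z|\le1/t_0$, with $z$ not an eigenvalue of $A_K$. Given $x$ and $(y,u)\in\mathcal K(z)$, put

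$$
e=|\mathcal P(z)(x,y,u)|,\qquad x'=x+C^T(y-Cx),\qquad \xi=(z-A_K)^{-1}B_Ky .
$$

Then $(z-M_K)(x',\xi)=((z-A)x'-Bu,\,0)$ has norm at most $Le/t_0$. Consequently $|x'|\le Le/(t_0\epsilon)$ and $|Bu|\le Le/(t_0^2\epsilon)$. Since $y=Cx'$, the curve has margin $c\epsilon t_0^2$ at $z$. By continuity, the same holds at eigenvalues of $A_K$ in this region.

*Step 2: moving the point at infinity.* For $t\in[t_0,2t_0]$, put $R=(I-tA)^{-1}$ and

$$
z=\frac w{1+tw},\qquad A_t=AR,\qquad B_t=R^2B,\qquad \hat x=x-tRBu,\qquad \hat y=y-tCRBu .
$$

Using $w-A_t=(1+tw)R(z-A)$ and $I+tA_t=R$, we obtain

$$
(w-A_t)\hat x-B_tu=(1+tw)R\big((z-A)x-Bu\big),\qquad \hat y-C\hat x=y-Cx .
$$

Define the curve $\hat{\mathcal K}(w)=\{(\hat y,u):(y,u)\in\mathcal K(z)\}$. Step 1 applies to every $z$ corresponding to a point $w\in\overline\Delta$. Hence $\hat{\mathcal K}$ has margin $\gamma=c\epsilon t_0^2$ on $\overline\Delta$ for the plant $(A_t,B_t,C)$. Applying Step 1 at $z=1/t$, with $x=tRBu$, also gives

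$$
|\hat y|\ge\gamma|(\hat y,u)|\quad\text{on }\hat{\mathcal K}(\infty). \tag{6.1}
$$

Write $\pi(z)=\sum_{j\le q_0}\pi_jz^j$, where $q_0=\deg\mathcal K$. The vector of minors $\hat\pi(w)$ is the image of $(1+tw)^{q_0}\pi(z)$ under the $p$th exterior power of $(y,u)\mapsto(\hat y,u)$. This exterior power and its inverse have norm at most $2^p$. With $\omega=\max_j|\pi_j|t_0^{-j}$, it follows that

$$
\max_{\overline\Delta}|\hat\pi|\le L^{p+q}\omega,\qquad |\hat\pi_\infty|\ge2^{-p}\Big|\sum_j\pi_jt^{q_0-j}\Big| .
$$

By Lagrange interpolation, the last sum has norm at least $c^{q+1}t_0^{q_0}\omega$ at one of the points $t=t_0(1+i/(q+1))$, $0\le i\le q$. For this $t$ we may normalize $\hat\pi$ so that

$$
\max_{\overline\Delta}|\hat\pi|=1,\qquad|\hat\pi_\infty|\ge(ct_0)^{p+q}. \tag{6.2}
$$

*Step 3: reduction to fixed curves.* Let $\mathcal C$ be the nonrandom set of all curves of degree at most $q$ that satisfy (6.1) and (6.2). Let $\mathcal N\subset\mathcal C$ be given by Lemma 6.1. For one of the $q+1$ values of $t$ and some $\mathcal K'\in\mathcal N$, the polynomial $f=f_{\mathcal K'}$ of the plant $(A_t,B_t,C)$ has no zero in $\Delta'$.

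The map $(A,B)\mapsto(A_t,B_t)$ is injective, with Jacobian $(\det R)^{2n+2m}$. On the set $\|A\|,\|B\|\le3$, it changes $\|A\|_F^2+\|B\|_F^2$ by at most $Lt_0n$. The image of Gaussian measure restricted to this set is therefore at most $e^{Lt_0n^2}$ times Gaussian measure. It suffices to estimate probabilities for a Gaussian plant and a fixed curve, and then multiply by

$$
\Upsilon=(q+1)\,e^{Lt_0n^2}\,\#\mathcal N .
$$

*Step 4: case (I).* For the transformed plant and $|w|\le1$, the Cauchy–Binet formula and Fischer's inequality give

$$
|f(w)|^2\le|\pi(w)|^2\,2^p\,(1+\|B_t\|^2/\delta^2)^m\det\big((w-A_t)(w-A_t)^*+\delta^2\big).
$$

Here $\pi$ belongs to $\mathcal K'$, so $|\pi(w)|\le L^q$ by (6.2). We also have $\|A_t-A\|\le L\delta^3$. Lemma 5.2 and the Lipschitz estimate in its proof show that $f$ satisfies (5.5) with $\eta=L\delta$, provided $c_1$ is small in terms of $\delta$.

For such $c_1$, both $\Upsilon$ and $\gamma^{-3d}|\pi_\infty|^{-n'}$ are at most $e^{L\delta^3n^2}$. Lemmas 5.3 and 6.2, with $\theta=\delta$, bound the probability in case (I) by

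$$
e^{L\delta^3n^2}\big(2e^{-\delta^2n^2}+e^{-(c_0-L\delta)n^2}\big).
$$

This is at most $e^{-cn^2}$ once $\delta$ is small enough.

*Step 5: case (II).* Now $|f(0)|\le L^n$ by (6.2), and $f$ has no zero in $D(0,a/4)$. Its coefficient of $w^j$ is therefore at most $L^n(4/a)^j$ in modulus. Apply Lemma 6.2 with $1/10$ in place of $\delta$ and with $\theta=(\log a)/100$. The relevant coefficients lie in a box of volume at most $L^{n^2}a^{-0.4n^2}$. Both $\Upsilon$ and $\gamma^{-3d}|\pi_\infty|^{-n'}$ are at most $L^{n^2}a^{L(c_1+c_2)n^2}$. The probability in case (II) is thus at most

$$
L^{n^2}a^{L(c_1+c_2)n^2}\big(a^{-n^2/1000}+a^{-0.38n^2}\big)\le a^{-cn^2},
$$

if $c_1,c_2$ are small and $a_0$ is large.

Sum over $a=-1/8$ and $a=2^ja_0$, $j\ge0$. Since $\beta_q$ is nonincreasing, the theorem follows for all $a\ge-1/8$ after decreasing $c$. ∎

## 7. Delay lines

This section is deterministic. We call a real triple $(A,B,H)$ *$(\nu,\tau,\mu)$-conditioned* if $\mu\ge\nu+\tau$ and the following hold:

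1. $\|B\|,\|H\|\le\mu$, and $\|A^j\|\le\mu$ for $j\le\nu+\tau$.
2. The matrix $[B,AB,\dots,A^{\nu-1}B]$ has a right inverse of norm at most $\mu$.
3. The stacked matrix $[H;HA;\dots;HA^{\tau-1}]$ has a left inverse of norm at most $\mu$.

Suppose $H$ has $k$ rows. Let $N$ be the block shift of order $k\nu$ and $J$ the first block column of the identity. Thus for $T=[T_1,\dots,T_\nu]$, with blocks of width $k$, we have $TN=[T_2,\dots,T_\nu,0]$ and $TJ=T_1$.

A *delay line* in the plant $(A,B,C)$ is a pair of real matrices $T,W$ such that $WT=I_{k\nu}$, the rows of $W$ lie in the row space of $C$, and

$$
AT+BU=TN,\qquad TJ=BU_0 \tag{7.1}
$$

for some $U$ and $U_0$. A signal can then be inserted into the plant, read from the output for $\nu$ steps, and removed. Let $Q$ be an orthonormal basis of $(\operatorname{range}T)^\perp$, and put $Z=(I-TW)Q$. The *reduced triple* is $(Q^TAZ,\,Q^TB,\,HZ)$.

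**Proposition 7.1 (two designs).** *Let $H$ consist of $k$ rows of $C$. For $s\in\mathbf R$ and $0<r\le1$, put*

$$
\epsilon=\mu^{-L}\Big(\frac r{2+|s|}\Big)^{L(\nu+\tau)} .
$$

(i) *If $(A,B,H)$ is $(\nu,\tau,\mu)$-conditioned, then some controller of order $k\nu$ has $\Lambda_\epsilon(M_K)\subset D(s,r)$.*

(ii) *If there is a delay line whose reduced triple is $(\nu,\tau,\mu)$-conditioned, and $\|A\|,\|B\|,\|T\|,\|W\|\le\mu$, then some controller of order zero has $\Lambda_\epsilon(M_K)\subset D(s,r)$.*

*Proof.* We first take $s=0$ and $r=1$.

(i) In the discrete-time system $(A^T,H^T)$, every unit state can be steered to zero in $\tau$ steps. The sum of the squared norms of the states and inputs can be kept below $\mu^L$. Linear-quadratic theory [23] therefore gives matrices $K_0$ and $P$ with

$$
P=I+K_0K_0^T+(A+K_0H)P(A+K_0H)^T,\qquad I\preceq P\preceq\mu^LI .
$$

Hence $\|K_0\|\le\mu^L$ and $\|(A+K_0H)^j\|^2\le\|P\|(1-1/\|P\|)^j$. The resolvent of $A+K_0H$ is thus bounded by $\mu^L$ for $|z|\ge1$.

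Next, steer the columns of $-K_0$ to zero in $\nu$ steps in the system $(A,B)$. The states and inputs form matrices $S$ and $F$, of norm at most $\mu^L$, with $AS+BF=SN$ and $SJ=-K_0$. Put $F_0=-HS$. Then

$$
\mathcal M:=\begin{bmatrix}A&BF\\ JH&N+JF_0\end{bmatrix}
=\begin{bmatrix}I&S\\0&I\end{bmatrix}\begin{bmatrix}A+K_0H&0\\ JH&N\end{bmatrix}\begin{bmatrix}I&-S\\0&I\end{bmatrix}.
$$

This matrix has the form (1.1), and its resolvent is bounded by $\mu^L$ for $|z|\ge1$.

(ii) Construct $F$, $F_0$ and $\mathcal M$ for the reduced triple. For $\delta>0$, choose $D_K$ with

$$
D_KC=(U+U_0F_0+\delta F)W+\delta^{-1}U_0H(I-TW).
$$

This is possible because the rows on the right lie in the row space of $C$. The inverse of $[Z,\ T/\delta]$ is $[Q^T;\ \delta W]$, and (7.1) gives

$$
\begin{bmatrix}Q^T\\ \delta W\end{bmatrix}(A+BD_KC)\,[Z,\ T/\delta]=\mathcal M+\delta\begin{bmatrix}0&0\\ WAZ&WBF\end{bmatrix}.
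$$

Take $\delta$ to be a sufficiently large fixed power of $1/\mu$. The last term then at most doubles the resolvent bound, and the similarity has condition number at most $\mu^L$.

For general $s$ and $r$, apply these constructions to $(A-s)/r$. The substitution $z=s+rw$ and its inverse act on polynomials of degree at most $\nu+\tau$ with norm at most $((2+|s|)/r)^{L(\nu+\tau)}$. The conditioning hypotheses therefore persist, with $\mu$ multiplied by such a factor.

The delay line persists too. Condition (7.1) says exactly that the columns of $(z-A)\sum_tT_tz^{\nu-t}$ lie in the range of $B$ for every real $z$. Expanding in powers of $w$ gives a new $T$. Transforming $W$ inversely leaves $TW$, $Q$ and $Z$ unchanged. Finally, multiply the resulting closed-loop matrix by $r$ and add $s$. ∎

## 8. Conditioning of Gaussian plants

Given a square matrix $M$ and a block $Y_1$ of orthonormal rows, define the *staircase* as follows. Let $P_j$ be the orthogonal projection onto the span of the rows of $Y_1,\dots,Y_j$. Let $Y_{j+1}$ be an orthonormal basis of the row space of $Y_jM(I-P_j)$, and let $s_j$ be the smallest nonzero singular value of that matrix.

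**Lemma 8.1 (staircase).** *If the staircase has at least $\tau$ blocks, then every vector $x$ satisfies*

$$
|P_\tau x|\le\prod_{j<\tau}\Big(1+\frac{1+\|Y_jM\|}{s_j}\Big)\max_{0\le t<\tau}|Y_1M^tx| .
$$

*Proof.* For every $v$ we have $s_j|Y_{j+1}v|\le|Y_jMv|+\|Y_jM\|\,|P_jv|$. Apply this with $v=M^tx$, and bound $\max_{t\le\tau-j}|P_jM^tx|$ by induction on $j$. ∎

A delay line depends on the plant, so the reduced triple is not Gaussian. We shall see that its law differs from a Gaussian law by a polynomial weight of low degree in each row. The next lemma allows for such a weight.

**Lemma 8.2 (observability under a polynomial weight).** *Let $\kappa\ge1$ and $D\ge0$ be integers with $24\kappa\le n$, and let $n/2\le n_0\le n$. Let $Z$ and $Z_1$ be fixed matrices with $n_0$ columns, each satisfying*

$$
Z^TZ\succeq I,\qquad\|Z\|_F^2\le Ln,\qquad\|Z\|^2\le Ln/(\kappa+D). \tag{8.1}
$$

*Let $S$ be a random matrix with $n_0$ rows whose density with respect to the Gaussian law is a nonnegative polynomial $\varphi$. Assume that $g\mapsto\varphi(S+vg^T)$ has degree at most $D$ for all $S$ and $v$. Put $M=SZ_1$, and let $H$ be an independent $24\kappa\times n$ Gaussian matrix. Then there is $\tau\le n/\kappa$ such that, with probability at least $1-Le^{-cn}$, the matrix $[HZ;HZM;\dots;HZM^{\tau-1}]$ has a left inverse of norm at most*

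$$
\exp\Big(L\frac n\kappa+L\frac D\kappa\log\frac n\kappa\Big). \tag{8.2}
$$

*Proof.* Split $H$ into $H_1$, with $\kappa$ rows, and $H_2$. Condition on $H_1$, and start the staircase of $M$ from the row space of $H_1Z$. Put $n_j=n_0-j\kappa$, and let $\tau$ be the first index with $n_\tau<8\kappa$. Then $n/6\le\kappa\tau\le n$.

Let $\mathcal F_j$ be generated by $Y_1S,\dots,Y_{j-1}S$. Let $v^T$ be an $\mathcal F_j$-measurable unit vector in the row space of $Y_j$. Condition also on $(I-vv^T)S$. The row $v^TS$ then has a Gaussian law weighted by a nonnegative polynomial of degree at most $D$. Hypercontractivity [12] gives $\|f\|_4\le3^{D/2}\|f\|_2$ for such polynomials, and hence $\|f\|_2\le3^D\|f\|_1$. By the Cauchy–Schwarz inequality,

$$
\mathbf P\{v^TM\in\mathcal S\mid\mathcal F_j\}\le3^D\,\mathbf P\{g^TZ_1\in\mathcal S\}^{1/2}, \tag{8.3}
$$

where $g$ is a Gaussian vector and the set $\mathcal S$ may depend on $\mathcal F_j$.

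By (8.1) and Gaussian concentration, $\mathbf P\{|g^TZ_1|>t\}\le e^{-c(\kappa+D)t^2}$ for $t\ge L$. Applying (8.3) on a $1/2$-net of the unit sphere in $\mathbf R^\kappa$ gives

$$
\mathbf P\{\|Y_jM\|>t\mid\mathcal F_j\}\le e^{-c\kappa t^2}\qquad(t\ge L).
$$

Let $j<\tau$. If $\|Y_jM\|\le t$ and $s_j<1/t$, then some member $v$ of a $t^{-2}$-net satisfies $|v^TM(I-P_j)|\le2/t$. The vector $g^TZ_1(I-P_j)$ has covariance at least $I/n$ in dimension $n_j\ge8\kappa$. The conditional probability of this event is therefore at most

$$
(3t^2)^\kappa\,3^D\Big(\frac{4en}{t^2n_j}\Big)^{n_j/4}\le3^D\Big(\frac{Ln}{tn_j}\Big)^{n_j/4}.
$$

Put $R_j=\max(1,\|Y_jM\|,1/s_j)$ and $t_j=L(n/n_j)3^{4D/n_j}$. We have shown that $\mathbf P\{R_j>t_ju\mid\mathcal F_j\}\le2u^{-2\kappa}$ for $u\ge1$. Hence $\mathbf E[(R_j/t_j)^\kappa\mid\mathcal F_j]\le3$. By Markov's inequality,

$$
\prod_{j<\tau}R_j\le e^{3\tau}\prod_{j<\tau}t_j
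$$

with probability at least $1-e^{-\kappa\tau}$. Since $n_j\ge\kappa(\tau-j)$, the right side is bounded by (8.2). Each factor in Lemma 8.1 is at most $3R_j^2$, and $\sigma_{\min}(H_1Z)\ge c$ with probability $1-Le^{-cn}$. This gives the required bound for $|P_\tau x|$.

The range of $I-P_\tau$ has dimension less than $8\kappa$ and is independent of $H_2$. By (2.3), $H_2Z$ is bounded below by $e^{-Ln/\kappa}$ on this subspace, with probability $1-Le^{-cn}$. Hence

$$
|x|\le|P_\tau x|+e^{Ln/\kappa}\big(|H_2Zx|+\|H_2Z\|\,|P_\tau x|\big).
$$

Since $\|H_2Z\|\le L\sqrt{n/\kappa}$ with the same probability, the proof is complete. ∎

**Corollary 8.3 (Gaussian observability).** *Let $1\le k\le n$, and let $A$ and $H$ be independent Gaussian matrices of sizes $n\times n$ and $k\times n$. Put $\tau=\lfloor48n/k\rfloor$. With probability at least $1-Le^{-cn}$, the matrix $[H;HA;\dots;HA^{\tau-1}]$ has a left inverse of norm at most $e^{Ln/k}$.*

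*Proof.* For $k\ge24$, use Lemma 8.2 with $\kappa=\lfloor k/24\rfloor$, $D=0$ and $Z=Z_1=I$. For $k<24$, start the staircase from one row of $H$. Then $\sqrt n\,s_j$ are independent chi variables with $n-j$ degrees of freedom, and

$$
\mathbf E\prod_{j<n}\min(1,s_j)^{-1/2}\le\prod_{j<n}L\Big(\frac n{n-j}\Big)^{1/4}\le e^{Ln}.
$$

Apply Markov's inequality and Lemma 8.1. ∎

**Proposition 8.4 (a random delay line).** *Suppose $mp\ge L_1n$, where $L_1$ is a sufficiently large absolute constant, and put $\lambda=n^2/(mp)$. With probability at least $1-Le^{-cp}$, the hypotheses of Proposition 7.1(ii) hold with $\nu+\tau\le L\lambda$ and $\mu=e^{L\lambda}$.*

*Proof.* Each estimate below holds outside an event of probability $Le^{-cp}$.

*Step 1: parameters and controllability.* Put

$$
\nu=\lceil n/m\rceil+1,\qquad m'=\Big\lfloor\frac n{\nu-1/2}\Big\rfloor,\qquad \kappa=\Big\lfloor\frac p{4800\nu}\Big\rfloor,\qquad k=24\kappa .
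$$

Since $m^2\ge L_1n$, we have $m/4\le m'\le m$. The remainder $m_1=n-(\nu-1)m'$ lies in $[m'/2,\,2m'/3]$. Moreover,

$$
\kappa\ge1,\qquad k\nu\le p/200,\qquad n/\kappa\le L\lambda,\qquad\nu^2\le9\lambda,\qquad n/p\le\lambda .
$$

Retain only $m'$ columns of $B$, and form the staircase $Y_1,\dots,Y_\nu$ of $A^T$ from the row space of $B^T$. Each step exposes a new Gaussian block of size $m'\times(n-jm')$. By our choice of $m_1$, the aspect ratios of these blocks are bounded away from one. So (2.2) gives $\sigma_{\min}(B)\ge c$ and $s_j\ge c\sqrt{(\nu-j)/\nu}$ for all $j<\nu$. By Lemma 8.1,

$$
[B,AB,\dots,A^{\nu-1}B]\ \text{ has a right inverse of norm at most }e^{L\nu}. \tag{8.4}
$$

*Step 2: the matrix $T$.* Put $S=[A,B]$. Define a linear map $\mathcal L_S$ on sequences $(x_1,\dots,x_\nu,u_0,\dots,u_\nu)$ by

$$
\mathcal L_S(x,u)=(Ax_t+Bu_t-x_{t+1})_{t=0}^{\nu},\qquad x_0=x_{\nu+1}=0 .
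$$

Almost surely it is onto, with a kernel of dimension at most $2m$. Draw $k$ independent centered Gaussian vectors of covariance $I/m$ in this kernel, and denote the sample by $\xi$. Its components form blocks $T_1,\dots,T_\nu$ and $U_0,\dots,U_\nu$. The matrices $T=[T_1,\dots,T_\nu]$ and $U=[U_1,\dots,U_\nu]$ satisfy (7.1), and (2.2) gives $\|T\|,\|U\|\le L\sqrt\nu$.

In the staircase basis, $T$ is block upper triangular. Its diagonal blocks satisfy

$$
Y_{t+1}T_{t+1}=(Y_{t+1}AY_t^T)\,Y_tT_t,\qquad Y_\nu T_\nu=Y_\nu A^{\nu-1}BU_0 .
$$

By (8.4), the map $(x,u)\mapsto u_0$ on $\ker\mathcal L_S$ has a right inverse of norm at most $e^{L\nu}$. So does $Y_\nu A^{\nu-1}B$, because $Y_\nu A^jB=0$ for $j<\nu-1$. Given $S$, the $k$ columns of $Y_\nu T_\nu$ are thus independent Gaussian vectors in $\mathbf R^{m_1}$ with covariance at least $e^{-L\nu}I/m$. Since $k\le m_1/4$, we get $\sigma_{\min}(Y_\nu T_\nu)\ge e^{-L\nu}$.

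The recurrence and $\|A\|\le3$ give a bound of the same form for every diagonal block. Back substitution yields

$$
\sigma_{\min}(T)\ge e^{-L\nu^2}\ge e^{-L\lambda}.
$$

*Step 3: the matrix $W$.* Let $H$ consist of $k$ rows of $C$, and let $C_1$ consist of $\lfloor p/2\rfloor$ other rows. Let $Q_0$ be an orthonormal basis of $\operatorname{range}T$. Using pseudoinverses, put

$$
W=(C_1T)^+C_1,\qquad \Gamma=(C_1Q_0)^+C_1Q,\qquad\text{so that } Z=Q-Q_0\Gamma .
$$

The matrix $C_1$ is independent of $(S,\xi)$. By (2.2), $\|(C_1Q_0)^+\|\le L\sqrt{n/p}$. Therefore

$$
\|W\|\le e^{L\lambda},\qquad Z^TZ\succeq I,\qquad\|Z\|^2\le Ln/p,\qquad\|Z\|_F^2\le n+k\nu\|\Gamma\|^2\le Ln. \tag{8.5}
$$

The reduced matrix is $M=A_1-A_2\Gamma$, where $A_1=Q^TAQ$ and $A_2=Q^TAQ_0$. Each matrix $QA_1^jA_2$ is independent of $C_1$ and has at most $p$ columns. Applying (2.2) with $t=(j+1)\sqrt p$ shows that $\|\Gamma A_1^jA_2\|\le L^{j+1}$ for all $j\ge0$ simultaneously.

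Expand $M^j$ into words in $A_1$ and $A_2\Gamma$. In each word, every factor $\Gamma$ except the last belongs to one of these products. Hence

$$
\|M^j\|\le L^{j+1}\sqrt{n/p}\qquad(j\ge0).
$$

If $x_{t+1}=Ax_t+Bu_t$, then (7.1) gives

$$
Q^Tx_{t+1}=MQ^Tx_t+Q^TB(u_t-UWx_t).
$$

So (8.4) implies the corresponding bound $e^{L\lambda}$ for the reduced triple. Only observability remains.

*Step 4: the conditional law of the plant.* Let $\Xi$ be the matrix with block columns $[T_t;U_t]$ for $0\le t\le\nu$, where $T_0=0$. The equations defining the sample read $S\Xi=[T,0]$. If $T$ is injective, then so is $\Xi$.

Apply the coarea formula to these equations, first in $\xi$ and then in $S$. The two normal Jacobians are $\det(\mathcal L_S\mathcal L_S^T)^{k/2}$ and $\det(\Xi^T\Xi)^{n/2}$. The second depends only on $\xi$. Consequently, given $\xi$ with $T$ injective, $S$ has the Gaussian law on the affine space $\{S\Xi=[T,0]\}$, weighted by a multiple of

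$$
\varphi(S)=\det(\mathcal L_S\mathcal L_S^T)^{k/2}.
$$

Since $k$ is even, $\varphi$ is a nonnegative polynomial. After an orthogonal change of rows, replacing $S$ by $S+vg^T$ affects only $\nu+1$ rows of $\mathcal L_S$. Its maximal minors thus have degree at most $\nu+1$ in $g$. By the Cauchy–Binet formula, $\varphi$ has degree at most $D=k(\nu+1)$ in $g$.

Let $O$ be an orthonormal basis of $(\operatorname{range}\Xi)^\perp$. Since $Q^TS\Xi=0$,

$$
M=(Q^TSO)Z_1,\qquad Z_1=O^T[Z;0].
$$

For every $v$, the vector $(Qv,0)$ is orthogonal to $\operatorname{range}\Xi$ and has inner product $|v|^2$ with $(Zv,0)$. Hence $Z_1^TZ_1\succeq I$. Since $\kappa+D\le p$, the bounds (8.5) give (8.1) for both $Z$ and $Z_1$. These bounds depend only on $\xi$ and $C_1$.

Apply Lemma 8.2 to $Q^TSO$, conditionally on $\xi$, $C_1$ and $Q_0^TS$. The exponent in (8.2) is at most $L\lambda+L\nu\log(L\lambda)\le L\lambda$. ∎

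**Theorem 8.5 (lower bound).** *Suppose $d\ge Ln$. With probability at least $1-Le^{-cn}-Le^{-cd/n}$, for every $s\in\mathbf R$ and $0<r\le1$ there is a real controller of order $q$ such that*

$$
\Lambda_\epsilon(M_K)\subset D(s,r),\qquad\epsilon=\Big(\frac r{2+|s|}\Big)^{L\ell}.
$$

*Proof.* A controller of smaller order can be padded with decoupled states having eigenvalue $s$.

If $q<p$, then $mp\ge d/2$. Hence $\lambda\le2\ell$ and $p\ge d/(2n)$. Apply Propositions 8.4 and 7.1(ii).

If $q\ge p$, then $mq\ge d/2$. Put $\nu=\lfloor48n/m\rfloor$ and $k=\min(p,\lfloor q/\nu\rfloor)$. Then $k\ge1$, $k\nu\le q$, and $\nu+n/k\le L\ell$. Let $H$ consist of $k$ rows of $C$. Corollary 8.3, applied to $(A,H)$ and to $(A^T,B^T)$, shows that $(A,B,H)$ is $(\nu,\tau,e^{L\ell})$-conditioned with $\tau\le L\ell$. Apply Proposition 7.1(i). ∎

## 9. The optimal pseudospectral abscissa

**Theorem 9.1 (order, robustness and decay).** *There are absolute constants $c,L,L_0>0$ with the following property. Let $1\le p\le m\le n$ and $q\ge0$, and suppose that*

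$$
d=m(p+q)\ge L_0n,\qquad \ell=\frac np+\frac{n^2}d\ge L_0 .
$$

*For independent Gaussian $A,B,C$, with probability at least $1-o(1)-Le^{-cd/n}$,*

$$
(2+a)^{-L\ell}\le\beta_q(a)\le(2+a)^{-c\ell}\qquad\text{for all }a\ge-1/8 .
$$

*Proof.* Combine Theorem 6.3 with Theorem 8.5, taking $s=-a-1$ and $r=1$. ∎

**Corollary 9.2 (dependence on $\epsilon$).** *Under the hypotheses of Theorem 9.1, and with the same probability, the following holds for all $\epsilon\in(0,1)$. If $\log(1/\epsilon)\le c\ell$, then $\inf_K\alpha_\epsilon(M_K)\ge1/8$. If $\log(1/\epsilon)\ge L\ell$, then*

$$
-\epsilon^{-L/\ell}\le\inf_K\alpha_\epsilon(M_K)\le-\epsilon^{-c/\ell}.
$$

*Proof.* Use (2.1), and solve the bounds of Theorem 9.1 for $a$. ∎

**Corollary 9.3 (transient peak).** *Under the hypotheses of Theorem 9.1, and with the same probability,*

$$
e^{c\ell}\le\inf_K\ \sup_{t\ge0}\|e^{tM_K}\|\le e^{L\ell}.
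$$

*Proof.* If $\|e^{tM_K}\|\le P$ for all $t\ge0$, the Laplace transform gives $\beta(M_K-1/8)\ge1/(8P)$. This proves the lower bound. For the upper bound, use Theorem 8.5 with $s=-2$ and $r=1$. The Cauchy integral over $|z+2|=1$ gives $\|e^{tM_K}\|\le e^{L\ell-t}$. ∎

Finally, for confining the pseudospectrum to a small disk, no affine family with $d$ parameters improves on the exponent $n^2/d$. By Theorem 8.5, static output feedback with $mp\ge Ln$ is therefore optimal for this task among all affine families of its dimension, up to a constant in the exponent.

**Proposition 9.4 (arbitrary affine families).** *There are absolute constants $c,r_0>0$ with the following property. Let $\mathcal X$ be a fixed affine set of real $n\times n$ matrices, of dimension $d\ge1$. Let $0<r\le r_0$ and $\epsilon=r^{cn^2/d}$. For Gaussian $A$, with probability $1-o(1)$, no $X\in\mathcal X$ satisfies $\Lambda_\epsilon(A+X)\subset D(0,r)$.*

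*Proof.* Assume $\|A\|\le3$. If the inclusion holds, the Cauchy integral gives $\|A+X\|\le r^2/\epsilon$, so $\|X\|\le4/\epsilon$. This part of $\mathcal X$ has an $\epsilon$-net of size at most $(9/\epsilon^2)^d\le9^{n^2}r^{-2cn^2}$. For some net point $X'$, all eigenvalues of $A+X'$ lie in $D(0,r)$. The coefficients of its characteristic polynomial then satisfy $|f_j|\le2^nr^j$.

Apply Lemma 5.1 with $E=I$, $\delta=1/10$ and $\theta=\log(1/r)/100$. For small $r_0$, each net point has this property with probability at most $3r^{n^2/1000}$. A union bound completes the proof. ∎

## References

[1] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, *Complexity of output feedback stabilization*, arXiv:2609.20636, 2026.

[2] Z. D. Bai, *Circular law*, Ann. Probab., 25 (1997), pp. 494–529.

[3] F. M. Brasch and J. B. Pearson, *Pole placement using dynamic compensators*, IEEE Trans. Automat. Control, 15 (1970), pp. 34–43.

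[4] J. V. Burke, D. Henrion, A. S. Lewis, and M. L. Overton, *Stabilization via nonsmooth, nonconvex optimization*, IEEE Trans. Automat. Control, 51 (2006), pp. 1760–1769.

[5] J. V. Burke, A. S. Lewis, and M. L. Overton, *Optimization and pseudospectra, with applications to robust stability*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 80–104.

[6] Z. Chen and J. J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 603–620.

[7] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[8] A. Eremenko and A. Gabrielov, *Pole placement by static output feedback for generic linear systems*, SIAM J. Control Optim., 41 (2002), pp. 303–312.

[9] G. D. Forney, *Minimal bases of rational vector spaces, with applications to multivariable linear systems*, SIAM J. Control, 13 (1975), pp. 493–520.

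[10] J. S. Freudenberg and D. P. Looze, *Right half plane poles and zeros and design tradeoffs in feedback systems*, IEEE Trans. Automat. Control, 30 (1985), pp. 555–565.

[11] C. He, A. J. Laub, and V. Mehrmann, *Placing plenty of poles is pretty preposterous*, preprint, TU Chemnitz-Zwickau, 1995.

[12] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, UK, 1997.

[13] M. Krishnapur and B. Virág, *The Ginibre ensemble and Gaussian analytic functions*, Int. Math. Res. Not., 2014, pp. 1441–1464.

[14] J. Löfberg, *Static output-feedback stabilization is NP-hard*, arXiv:2609.16886, 2026.

[15] C. Martin and R. Hermann, *Applications of algebraic geometry to systems theory: The McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants*, SIAM J. Control Optim., 16 (1978), pp. 743–755.

[16] J. Rosenthal, J. M. Schumacher, and J. C. Willems, *Generic eigenvalue assignment by memoryless real output feedback*, Systems Control Lett., 26 (1995), pp. 253–260.

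[17] J. Rosenthal and X. A. Wang, *Output feedback pole placement with dynamic compensators*, IEEE Trans. Automat. Control, 41 (1996), pp. 830–843.

[18] M. Sodin and B. Tsirelson, *Random complex zeroes, III. Decay of the hole probability*, Israel J. Math., 147 (2005), pp. 371–379.

[19] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, *Learning to control linear systems can be hard*, arXiv:2205.14035, 2022.

[20] P. Van Dooren, *The generalized eigenstructure problem in linear system theory*, IEEE Trans. Automat. Control, 26 (1981), pp. 111–129.

[21] X. Wang, *Pole placement by static output feedback*, J. Math. Systems Estim. Control, 2 (1992), pp. 205–218.

[22] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, *On the hardness of learning to stabilize linear systems*, arXiv:2311.11151, 2023.

[23] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*, Prentice Hall, Upper Saddle River, NJ, 1996.
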